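\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{microtype}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\Eb}{\bar{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\uu}{\mathbf{u}}

\title{\textbf{When Patience Cannot Save the Web\\ \large A Critical Number of Engines under Aggregate Monitoring}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Generative search engines depend on a corpus whose renewal is financed by the traffic they divert. In Peyronnet's model of this crawlable commons, under a concavity condition, any number of long-run oriented engines committed to constant extraction rates can keep the corpus alive. We remove the commitment. The corpus receives Brownian shocks, and engines observe its volume and noisy aggregate statistics, but not each other's rates. They may use any pure history-dependent strategy, with public randomization.

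For equal market shares and a smooth publisher response, we prove an anti-folk theorem. Every Nash equilibrium gives all engines the same value, and none beats the best Markov equilibrium. An explicit static test yields a critical number of engines. Above it, patient engines drive the corpus to extinction in \emph{every} equilibrium. Below it, the corpus survives in some equilibrium if engines are patient and shocks are small. Above a second explicit number, full extraction is the only equilibrium, at every discount rate and every positive noise level. When publishers do not opt out, both numbers equal $1/(1-e^*)$, where $e^*$ is the erosion threshold.

With unequal shares and no smoothness, we give concentration bounds that force extinction in Markov equilibria and, for patient engines, in monotone equilibria. Finally, with equal shares, we prove that a separate audit of each engine, however noisy, lets patient engines preserve the corpus above the critical number, provided that the corpus can bear one engine extracting fully.
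\end{abstract}

\section{Introduction}\label{sec:intro}

A generative search engine keeps part of the value of the pages it reads. Publishers lose the corresponding visits, and with them the means to produce the next pages. Peyronnet \cite{peyronnet} models this loop as a renewable commons, and shows that the corpus disappears when the average extraction rate reaches an erosion threshold $e^*$.

The central question is whether competing engines will cross this threshold. The answer of \cite{peyronnet} depends on their horizon. Myopic engines cross it when they are numerous. Long-run oriented engines have a sustainable equilibrium for every number $m$ of engines, under a concavity condition. For $m\ge 1/(1-e^*)$ there is also a mutual-ruin equilibrium, in which all extract fully, but every engine prefers the sustainable one.

These engines choose one rate forever. Real engines watch the corpus and adjust. One would expect this to help, because an engine that can react can also threaten, and threats usually let patient players cooperate.

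We prove that it does not, as long as engines see only the aggregate consequences of extraction, blurred by Brownian noise. Suppose that market shares are equal and that the publishers' response to extraction is differentiable. There are then two numbers $m^*\le M$, which depend neither on patience nor on the noise, with the following properties (Theorem~\ref{thm:critical}).
\begin{itemize}
\item If $m>M$, mutual ruin is the unique Nash equilibrium, however patient the engines and however small the noise.
\item If $m>m^*$ and engines are patient, the corpus vanishes exponentially fast in every Nash equilibrium.
\item If $m<m^*$, engines are patient and the noise is small, the corpus survives in some equilibrium.
\end{itemize}
The first two statements cover all pure strategies with public randomization, including asymmetric ones with unbounded memory. No concavity is needed. When publishers do not opt out, $m^*=M=1/(1-e^*)$. The point at which mutual ruin becomes possible in \cite{peyronnet} is then the point beyond which it is the only outcome.

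The obstacle is informational. No additional noisy aggregate statistic changes $m^*$. In contrast, a noisy measurement of each engine's own rate allows patient engines to sustain any average rate $k/m$ that the corpus can bear (Theorem~\ref{thm:audit}).

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:model} defines the game. Sections~\ref{sec:equal} and~\ref{sec:markov} rule out individual and collective punishments. Section~\ref{sec:critical} derives the critical number and treats unequal shares. Section~\ref{sec:audit} is about audits, and Appendix~\ref{sec:appendix} computes an example.

\section{Related work}\label{sec:related}

\emph{\bf The crawlable commons.} The diversion of traffic by generated answers is measured in \cite{khosravi}. We take the corpus dynamics, the engines' payoff and the erosion threshold from \cite{peyronnet}. That paper names two limits of its competition theorem in its Remark~4: stationary rates under the average payoff criterion, and equal shares. We remove the first and give results for the second.

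\medskip
\emph{\bf Dynamic commons.} When deviations are observable, trigger strategies can protect a shared resource \cite{benhabib}, and a folk theorem holds for stochastic games \cite{dutta}. Deterministic differential games can also have a large set of Markov equilibria \cite{jaakkola}. For a diffusing resource, Ekstr\"om and Lindensj\"o \cite{ekstrom} construct a Markov equilibrium in threshold strategies, which reaches maximal extraction when players are numerous. They exhibit one equilibrium, while our extinction results constrain all of them.

\medskip
\emph{\bf Brownian monitoring.} Two papers are closest to ours. Sannikov and Skrzypacz \cite{ss} show that a quantity duopoly cannot collude when noisy prices arrive continuously and firms react quickly, even with asymmetric equilibria or mean-reverting prices. The principle that Brownian signals cannot support collective punishment is theirs. Bohren \cite{bohren}, building on \cite{faingold}, studies one long-run player and a persistent state, and shows that public equilibrium payoffs form the convex hull of Markov payoffs. Our Theorem~\ref{thm:equal} reduces $m$ long-run players to a single value, after which Theorem~\ref{thm:markov} follows her pattern. We describe incentives by the method of \cite{sannikov}.

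\medskip
\emph{\bf Group size and folk theorems.} Cooperation fails in noisy repeated games when the group is large relative to its patience and information \cite{pai,sugaya}. For unrestricted equilibria, those bounds on group size diverge as players become patient. Ours do not. In the other direction, signals that identify the deviator yield folk theorems for repeated games \cite{flm} and for stochastic games with finitely many states \cite{hstv}. Section~\ref{sec:audit} adapts their tangential transfers to a corpus that can come arbitrarily close to extinction.

\medskip
In a commons, the failure of punishments does not decide the outcome, because each engine still has its own stake in the future stock. Our contribution is to prove this failure for all equilibria of the crawlable commons, and to determine when that private stake keeps the corpus alive.

\section{The dynamic game}\label{sec:model}

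\subsection{The commons}

In \cite{peyronnet}, an extraction rate $e\in[0,1]$ determines the average quality $q(e)$ of the publishers that stay open (written $\bar Q(e)$ there), a renewal coefficient $n(e)$ and a depreciation rate $\lambda(e)$. We assume throughout the following properties, which hold in that model whenever the erosion threshold exists.

\begin{assumption}[publisher response]\label{ass:basic}
The functions $q:[0,1]\to(0,1]$ and $n:[0,1]\to\mathbb{R}_+$ are Lipschitz and nonincreasing, with $n(1)=0$. Moreover $\lambda(e)=\lambda(0)+\delta e$, with $\delta>0$ and $0<\lambda(0)<n(0)$.
\end{assumption}

The growth rate of a corpus of volume $N\in[0,K]$ is
\[
g(N,e):=n(e)\,(1-N/K)-\lambda(e),\qquad g(e):=g(0,e).
\]
The erosion threshold $e^*\in(0,1)$ is the unique zero of $g(e)$. Let $L_q$ and $L_g$ be the Lipschitz constants of $q(e)$ and $g(e)$. We have $g(N,1)=-\lambda(1)$ and, for $e\le E$,
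\begin{equation}\label{eq:slopes}
\max\bigl\{\delta(E-e),\ (1-N/K)\,(g(e)-g(E))\bigr\}\;\le\; g(N,e)-g(N,E)\;\le\; g(e)-g(E).
\end{equation}

The next assumption is used only where it is named.

\begin{assumption}[smooth response]\label{ass:smooth}
The functions $q$ and $n$ are continuously differentiable.
\end{assumption}

In \cite{peyronnet}, $q$ and $n$ have one kink, at the rate where the best publishers start to opt out. The jumps of their slopes are proportional to $f(1)$, the density of publishers at the top quality, which is positive there. Assumption~\ref{ass:smooth} holds once $f$ is tapered to zero on an arbitrarily short interval below $1$.

\subsection{Signals and strategies}

There are $m$ engines with equal shares. Engine $i$ extracts at rate $e_i(t)\in[0,1]$, and $\Eb$ is the average rate. The volume starts in $(0,K]$ and follows
\[
dN=N\,g(N,\Eb)\,dt+\sigma N\,dB^0-d\ell,\qquad \sigma>0,
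\]
where the nondecreasing process $\ell$ reflects $N$ at the capacity $K$. Engines observe a vector $Y=(Y^0,\dots,Y^d)$ with $Y(0)=0$ and
\[
dY=\beta(N,\Eb)\,dt+dB,
\]
where $B$ is a standard Brownian motion. The coordinate $Y^0$ records the corpus: $\beta^0=(g-\sigma^2/2)/\sigma$, and $\log N$ is the path $\log N(0)+\sigma Y^0$ reflected at $\log K$. The other drifts $\beta^j$ are arbitrary $C^1$ functions on $[0,K]\times[0,1]$. They stand for aggregate statistics of any finite precision, such as total referral traffic. We write $\uu:=(1,0,\dots,0)$.

A strategy is a progressively measurable function of the history of $Y$. It may also depend on a public lottery $\xi$, uniform on $[0,1]$, which is redrawn at every instant and not recorded. Formally, all drifts and payoff flows are integrated over $\xi$, and $\langle\cdot\rangle$ denotes this integral. Lasting public randomization is available through a signal with $\beta^j=0$. A strategy profile determines the law of $Y$ by Girsanov's theorem, and all these laws are equivalent on bounded horizons.

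Engines discount at rate $\rho>0$. Per unit of market share, the value of engine $i$ at time $t$ is
\[
V_i(t):=\mathbb{E}_t\int_t^\infty \exp(-\rho(s-t))\,\langle N e_i\,q(\Eb)\rangle\,ds\;\in\;[0,K/\rho].
\]
An \emph{equilibrium} is a Nash equilibrium for the payoffs $V_i(0)$. It is \emph{Markov} if the rates depend only on $(N,\xi)$, and \emph{balanced} if $V_1=\dots=V_m$ at all times. Equilibria in which all engines always play the same rate are balanced. Statements about rates hold up to null sets, and $c$, $C$, $L$ denote positive constants that may change from line to line.

\subsection{Local incentives}

We need two standard tools. The first is the continuation value method of \cite{sannikov}. Its proof uses neither equal shares nor the aggregate form of $\beta$.

\begin{lemma}[local incentives]\label{lem:local}
For every profile there are progressively measurable vectors $Z_i$, the \emph{loadings}, such that
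\begin{equation}\label{eq:promise}
dV_i=\bigl(\rho V_i-\langle Ne_i\,q(\Eb)\rangle\bigr)\,dt+Z_i\cdot dB.
\end{equation}
Conversely, any bounded solution of \eqref{eq:promise} is the value of engine $i$. The profile is an equilibrium if and only if, almost everywhere, the rates form a Nash equilibrium of the static game with payoffs
\begin{equation}\label{eq:local}
Ne_i\,q(\Eb)+Z_i\cdot\beta(N,\Eb).
\end{equation}
In equilibrium no engine gains by switching strategy at any time $t$, and $V_i\ge cN$.
\end{lemma}

\begin{proof}
The discounted value plus the discounted payoff already collected is a bounded martingale. Martingale representation, which is preserved by a Girsanov change of measure, gives \eqref{eq:promise}. For a bounded solution of \eqref{eq:promise} the same sum is a bounded local martingale, which gives the converse.

Let engine $i$ switch strategy at time $t$. This changes its flow, and gives $B$ a drift equal to the change in $\langle\beta\rangle$. Apply It\^o's formula to the original process $\exp(-\rho s)V_i(s)$ under the new law. Suppose that the change in \eqref{eq:local} has constant sign. Since $V_i$ is bounded, localization and monotone convergence show that the gain from the switch is the expected discounted integral of this change. So if $e_i$ maximizes \eqref{eq:local} almost everywhere, no switch gains. Otherwise, switching at time $0$ to the least maximizer gains strictly, because the laws are equivalent on bounded horizons.

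Finally, let engine $i$ switch to the rate $1$ at time $t$. Its flow is at least $Nq(1)$. The drift of $Y^0$ is bounded, so with probability at least $1/2$ the volume stays above a fixed fraction of $N(t)$ during $[t,t+1]$. Hence $V_i\ge cN$.
\end{proof}

The second tool is the comparison argument for backward equations on an infinite horizon \cite{briand}. The constant $L$ in it may be arbitrarily large, which is why patience will not matter.

\begin{lemma}[comparison]\label{lem:comparison}
Let $D$ be a bounded continuous process with $dD=(\rho D-F)\,dt+Z\cdot dB+dA$, where $A$ is nondecreasing and $F\le L|Z|$. Then $D\le0$.
\end{lemma}

\begin{proof}
On $[0,T]$, change the measure so that $B$ has the bounded drift $LZ/|Z|$, taken as $0$ where $Z=0$. Then $\exp(-\rho t)D(t)$ is a bounded local submartingale, hence a submartingale. So $D(t)\le\exp(-\rho(T-t))\sup|D|$. Let $T\to\infty$.
\end{proof}

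\section{First obstruction: no engine can be singled out}\label{sec:equal}

Cooperation under noisy monitoring usually relies on moving future payoff from a suspect to its rivals. Even without a suspect, engines could take turns, some extracting while the others hold back against a later reward. No equilibrium does this.

\begin{theorem}[equal values]\label{thm:equal}
Under Assumption~\ref{ass:smooth}, every equilibrium is balanced, for all $m$, $\rho$ and $\sigma$.
\end{theorem}

\begin{proof}
Fix two engines, say $1$ and $2$, and a number $\chi\in(0,1)$. Consider a Nash equilibrium of the static game \eqref{eq:local} in which $\chi e_1>e_2$. Then $e_1>0$ and $e_2<1$, so engine $1$ could lower its rate and engine $2$ could raise its own. With primes denoting derivatives in $\Eb$, the first-order conditions are
\[
Nq+\frac{Ne_1q'+Z_1\cdot\beta'}{m}\;\ge\;0\;\ge\;Nq+\frac{Ne_2\,q'+Z_2\cdot\beta'}{m}.
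\]
Multiply the first by $\chi$ and subtract the second. Since $(\chi e_1-e_2)\,q'\le0$, we obtain
\[
(\chi Z_1-Z_2)\cdot\beta'\;\ge\;m(1-\chi)Nq.
\]
As $\chi e_1-e_2\le1$, it follows that
\[
N(\chi e_1-e_2)\,q(\Eb)\;\le\;\frac{\sup|\beta'|}{m(1-\chi)}\;|\chi Z_1-Z_2|.
\]
This inequality is trivial when $\chi e_1\le e_2$, so it holds almost everywhere. Lemma~\ref{lem:comparison} therefore applies to $D=\chi V_1-V_2$ and gives $\chi V_1\le V_2$. Let $\chi\to1$ and exchange the two engines.
\end{proof}

When the advantage of one engine over another is at its largest, shocks must affect their two values proportionally. The favored engine then has more at stake, so it extracts no more than its rival, and its advantage cannot be paid out.

\section{Second obstruction: collective threats add nothing}\label{sec:markov}

\subsection{The static game}

In a balanced equilibrium the loadings coincide, so all engines share the second term of \eqref{eq:local}. For $N\in[0,K]$ and $p\in\mathbb{R}$, let $G(N,p)$ be the game with payoffs $Ne_i\,q(\Eb)+p\,g(N,\Eb)$. Let $H(N,p)$ and $\underline H(N,p)$ be the largest and smallest payoffs of its symmetric equilibria.

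\begin{lemma}[symmetric equilibria]\label{lem:static}
Consider a game with payoffs $Ne_i\,q(\Eb)+R(\Eb)$, where $R$ is continuous.
\begin{itemize}
\item[(a)] If a profile is a Nash equilibrium, so is the symmetric profile with the same average.
\item[(b)] If no engine gains by raising its rate from the symmetric profile $e'$, there is a symmetric equilibrium $e\le e'$. In particular, taking $e'=1$, a symmetric equilibrium exists.
\item[(c)] If the game is $G(N,p)$ with $p\ge0$, and $e'$ is as in (b), then $H(N,p)\ge Ne'q(e')+p\,g(N,e')$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) An engine with rate $a$ that moves the average from $e$ to $E$ gains
\[
Na\,(q(E)-q(e))+Nm(E-e)\,q(E)+R(E)-R(e).
\]
For $E>e$ this is nonincreasing in $a$. An upward move that is feasible and profitable at $a=e$ is therefore feasible and profitable for the engine with the lowest rate in the original profile. For downward moves, use the engine with the highest rate.

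(b) We follow the argument of \cite{roberts}. Against rivals that play $x$, an engine chooses $E$ between $(m-1)x/m$ and $((m-1)x+1)/m$ to maximize $N(mE-(m-1)x)\,q(E)+R(E)$. This objective has increasing differences in $(E,x)$, and both endpoints are nondecreasing in $x$. So the least maximizer $\Lambda(x)$ is nondecreasing \cite{topkis}. By hypothesis $\Lambda(e')\le e'$. Tarski's theorem gives a fixed point in $[0,e']$, which is a symmetric equilibrium.

(c) At the equilibrium of (b), an engine could play $e'$. The average would be at most $e'$, and both $q$ and $g$ are nonincreasing in it.
\end{proof}

The set of symmetric equilibria has a closed graph, so $H$ is upper semicontinuous and $\underline H$ is lower semicontinuous. Both are bounded in absolute value by $K+C|p|$.

\begin{lemma}[upper barriers]\label{lem:barrier}
Let $\varphi$ be $C^2$ on $(0,K]$, with $\varphi'(K)\ge0$ and with $\varphi$, $N\varphi'$, $N^2\varphi''$ bounded. Let $\Gamma$ be the closure of the set of triples
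\[
(N,p,y)=\bigl(N,\ N\varphi',\ \rho\varphi-\tfrac12\sigma^2N^2\varphi''\bigr).
\]
If $y\ge H(N,p)$ on $\Gamma$, then $V_i(t)\le\varphi(N(t))$ in every balanced equilibrium.
\end{lemma}

\begin{proof}
Let $V$ and $Z$ be the common value and loading. Averaging \eqref{eq:promise} over the engines shows that $V$ has the flow $\langle N\Eb q(\Eb)\rangle$. By Lemma~\ref{lem:static}~(a), $\Eb$ is a symmetric equilibrium for $R=Z\cdot\beta$. When $Z=\sigma p\uu$, this game is $G(N,p)$ up to an additive constant.

Fix $\varepsilon>0$. By compactness of $\Gamma$ and the closed graph property, there is $\eta>0$ such that the quantity
\[
N\Eb q(\Eb)+p\,g(N,\Eb)-y-\varepsilon
\]
is nonpositive whenever $|Z-\sigma p\uu|<\eta$. This quantity is bounded, so it is always at most $L|Z-\sigma p\uu|$. Let $F$ be its average over the lottery. By It\^o's formula, $D=V-\varphi(N)-\varepsilon/\rho$ satisfies
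\[
dD=(\rho D-F)\,dt+(Z-\sigma p\uu)\cdot dB+\varphi'(K)\,d\ell.
\]
Lemma~\ref{lem:comparison} gives $D\le0$. Let $\varepsilon\to0$.
\end{proof}

\subsection{The best equilibrium}

A \emph{lower barrier} is a $C^2$ function $\varphi:(0,K]\to[0,K/\rho]$ with $\varphi'(K)=0$ and $\rho\varphi\le H(N,N\varphi')+\frac12\sigma^2N^2\varphi''$. The zero function is one.

\begin{theorem}[the best equilibrium is Markov]\label{thm:markov}
For all $m$, $\rho$ and $\sigma$, there is a symmetric Markov profile that is an equilibrium from every initial volume. Its value $V^*(N)$ is $C^1$ and lies above every lower barrier. Every balanced equilibrium satisfies $V_i(t)\le V^*(N(t))$. Under Assumption~\ref{ass:smooth}, every equilibrium does.
\end{theorem}

\begin{proof}
We first regularize $H$. For large integers $k$, let
\[
H_k(N,p):=\sup_{N',p'}\bigl[H(N',p')-k|N-N'|-k|p-p'|\bigr].
\]
These functions are continuous, are bounded in absolute value by $K+C|p|$, and decrease to $H$. In the variable $x=\log N$, consider the equation
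\begin{equation}\label{eq:ode}
\rho w=H_k(N,w_x)+\tfrac12\sigma^2(w_{xx}-w_x).
\end{equation}
Fix a lower barrier $\varphi$. On $[\log K-j,\log K]$, impose $w=\varphi$ at the left end and $w_x=0$ at the right end. Then $\varphi$ is a lower solution and $K/\rho$ is an upper solution. A second-order problem with such boundary conditions, whose nonlinearity is continuous and grows at most linearly in $w_x$, has a solution between any ordered pair of lower and upper solutions \cite[Chapter~II]{decoster}. So there is a solution with $\varphi\le w\le K/\rho$.

We then pass to the limit. Every unit interval contains a point where $|w_x|\le K/\rho$, and $|w_{xx}|\le C(1+|w_x|)$. By Gronwall's lemma, $w_x$ and $w_{xx}$ are bounded uniformly in $j$ and $k$. Letting $j\to\infty$ along a subsequence gives a solution $w_k$ of \eqref{eq:ode} on the half-line. Its set $\Gamma$ lies in the graph of $H_k$, so by Lemma~\ref{lem:barrier} it bounds every balanced equilibrium. A subsequence of the $w_k$ converges locally in $C^1$, with second derivatives converging weakly, to a function $V^*\ge\varphi$. This function bounds every balanced equilibrium, and its derivative is locally Lipschitz and vanishes at $K$.

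Put $p=NV^{*\prime}$ and $y=\rho V^*-\frac12\sigma^2N^2V^{*\prime\prime}$. Then $y$ is the weak limit of $H_k(N,(w_k)_x)$. Pointwise, the upper limit of this sequence is at most $H(N,p)$, because the $H_k$ are continuous and decrease to $H$. Its lower limit is at least $\underline H(N,p)$, by lower semicontinuity. So $\underline H(N,p)\le y\le H(N,p)$ almost everywhere.

Finally, we build the profile. At volume $N$, let the lottery choose between a best and a worst symmetric equilibrium of $G(N,p)$, with weights that make the average payoff equal to $y$. Taking the smallest such rates makes this choice measurable. It\^o's formula, which holds for $C^1$ functions with a locally Lipschitz derivative, shows that $V^*(N(t))$ solves \eqref{eq:promise} with $Z_i=\sigma p\uu$. By Lemma~\ref{lem:local} the profile is an equilibrium with value $V^*$. Thus $V^*$ is the largest balanced equilibrium value, and does not depend on $\varphi$. The last claim follows from Theorem~\ref{thm:equal}.
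\end{proof}

\section{The critical regime}\label{sec:critical}

An engine still has one reason to hold back: it values its own share of the future corpus. We now determine when this is enough.

\subsection{The ladder of restraint}

Suppose that each engine values an additional unit of corpus at $z\ge0$. For real $m\ge1$ and $e<1$, define the \emph{price of restraint}
\[
P_m(e):=\sup_{e<a\le1}\ \frac{\bigl(a\,q(E)-e\,q(e)\bigr)^+}{g(e)-g(E)},\qquad\text{where }E=e+\frac{a-e}{m},
\]
and set $P_m(1):=0$. It is the smallest $z$ at which no engine wants to raise its rate above $e$ when the corpus is small. Define also
\[
v(e):=\frac{e\,q(e)}{\lambda(e)-n(e)}\ \text{ if }e>e^*,\qquad v(e):=+\infty\ \text{ if }e\le e^*.
\]
It is the total payoff, undiscounted, that one unit of a small corpus yields under the rate $e$.

Under full extraction a unit of corpus is worth $v(1)$. This valuation may pay the price of some restraint, which makes the corpus worth more, which may pay for further restraint. The question is whether this ladder has a gap. We call $m$ \emph{viable} if
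\[
\text{for every }z\ge0\text{ there is }e\in[0,1]\text{ with }P_m(e)\le z\le v(e),
\]
and we define
\[
m^*:=\sup\{m\ge1: m\text{ is viable}\},\qquad M:=\frac{L_q}{q(1)}+\frac{L_g}{\lambda(1)}.
\]
Since $v(1)=q(1)/\lambda(1)$, we have $L_q+v(1)L_g=Mq(1)$.

\begin{proposition}[the critical number is finite]\label{prop:ladder}
\leavevmode
\begin{itemize}
\item[(a)] If $m<m'$, then $P_m\le\zeta P_{m'}$ for some $\zeta\in(0,1)$. Hence every $m<m^*$ is viable.
\item[(b)] $1/(1-e^*)\le m^*\le M$.
\item[(c)] If publishers do not opt out, so that $q$ is constant and $n(e)=n(0)(1-e)$, then $m^*=M=1/(1-e^*)$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) Fix $e<a$, and let $E>E'$ be the averages for $m$ and $m'$. The numerator is no larger for $m$ than for $m'$. For the denominators,
\[
g(E')-g(E)\;\ge\;\delta\Bigl(\frac{m'}{m}-1\Bigr)(E'-e)\;\ge\;\frac{\delta}{L_g}\Bigl(\frac{m'}{m}-1\Bigr)\bigl(g(e)-g(E')\bigr).
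\]
So we can take $1/\zeta=1+\delta(m'/m-1)/L_g$.

(b) Let $m\le1/(1-e^*)$ and $z\ge0$. The fixed point argument of Lemma~\ref{lem:static}~(b) is valid for real $m$. For the payoff $a\,q(E)+z\,g(E)$, it gives a rate $e$ that is a best response to itself. Then $P_m(e)\le z$. Comparing with $a=0$ gives $e\,q(e)+z\,g(e)\ge z\,g((1-1/m)e)\ge0$, so $z\le v(e)$ and $m$ is viable.

Let now $m>M$. We have $a\,q(E)-e\,q(e)\ge(a-e)(q(1)-L_q/m)$ and $g(e)-g(E)\le L_g(a-e)/m$. So every $e<1$ satisfies $P_m(e)\ge(mq(1)-L_q)/L_g>v(1)$. The values of $z$ just above $v(1)$ are not covered.

(c) Here $L_q=0$, $L_g=n(0)+\delta$ and $1-e^*=\lambda(1)/L_g$, so the two bounds of (b) agree.
\end{proof}

\subsection{Extinction and survival}

\begin{theorem}[the critical number of engines]\label{thm:critical}
Under Assumption~\ref{ass:smooth}, with equal shares and any aggregate signals:
\begin{itemize}
\item[(a)] If $m>M$, then for all $\rho,\sigma>0$ the unique equilibrium is $e_1=\dots=e_m=1$. The volume tends to zero exponentially fast, almost surely.
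\item[(b)] If $m>m^*$, there is a constant $z$, independent of $\rho$, $\sigma$ and the signals, such that $V_i\le zN$ in every equilibrium. Given $\sigma$ and the signals, there is $\rho_0>0$ such that for $\rho<\rho_0$, in every equilibrium, the volume tends to zero exponentially fast, almost surely.
\item[(c)] If $m<m^*$, there are $\sigma_0,\rho_0,\gamma>0$ and $N_0\in(0,K)$ such that for $\sigma<\sigma_0$ and $\rho<\rho_0$, the volume is positive recurrent in the equilibrium of Theorem~\ref{thm:markov}, and $\rho V^*\ge\gamma$ on $[N_0,K]$.
\end{itemize}
Without Assumption~\ref{ass:smooth}, (a) and (b) hold among balanced equilibria, and (c) is unchanged.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:equal} it suffices to treat balanced equilibria. Write $V$ and $Z$ for the common value and loading, and $u=\langle N\Eb q(\Eb)\rangle$ for the flow.

\smallskip
(a) Let $\alpha>1$ solve $\frac12\sigma^2\alpha(\alpha-1)-\lambda(1)\alpha=\rho$, and put
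\[
V^\circ(N):=\frac{q(1)}{\rho+\lambda(1)}\Bigl(N-\frac K\alpha\,(N/K)^\alpha\Bigr).
\]
This is the value of full extraction, because $V^{\circ\prime}(K)=0$ and
\begin{equation}\label{eq:ruin}
\rho V^\circ=Nq(1)-\lambda(1)NV^{\circ\prime}+\tfrac12\sigma^2N^2V^{\circ\prime\prime}.
\end{equation}
It satisfies $0\le V^{\circ\prime}\le v(1)$. Let $\tilde Z=Z-\sigma NV^{\circ\prime}\uu$. If $|\tilde Z|\le\eta N$, the slope of \eqref{eq:local} in $e_i$ is at least $N[q(1)-(Mq(1)+C\eta)/m]$. This is positive for small $\eta$, and the rate $1$ is then strictly dominant. Taking $\tilde Z=0$ shows that full extraction is an equilibrium.

In any balanced equilibrium, $D=V-V^\circ(N)$ satisfies $dD=(\rho D-F)\,dt+\tilde Z\cdot dB$, with
\[
F=u-Nq(1)+NV^{\circ\prime}\,\langle g(N,\Eb)+\lambda(1)\rangle.
\]
We have $F=0$ when $|\tilde Z|\le\eta N$, and $|F|\le CN$ always. So $|F|\le L|\tilde Z|$, and Lemma~\ref{lem:comparison} applied to $D$ and $-D$ gives $D=0$. Hence $\tilde Z=0$ and all rates equal $1$. Then $\log N(t)\le\log N(0)-\lambda(1)t+\sigma B^0(t)$.

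\smallskip
(b) Since $m$ is not viable, some $z$ is not covered, and $z>v(1)$. Let $e$ be a symmetric equilibrium of $G(N,zN)$, with $N>0$. No engine gains by raising its rate, so $P_m(e)\le z$ by \eqref{eq:slopes}. Hence $v(e)<z$, and
\[
e\,q(e)+z\,g(N,e)\;\le\;e\,q(e)+z\,g(e)\;<\;0.
\]
So $H(N,zN)\le0$ on $[0,K]$, and Lemma~\ref{lem:barrier} with $\varphi=zN$ gives $V\le zN$.

We now prove extinction. Comparing each rate with the rate $1$ in \eqref{eq:local} gives $u\ge Nq(1)-C|Z|$. Since also $u\ge0$, there is $c_1>0$, independent of $\rho$, such that
\[
\frac{u}{2V}+\frac{|Z|^2}{8V^2}\;\ge\;\frac{u}{2zN}+\frac{|Z|^2}{8z^2N^2}\;\ge\;c_1.
\]
By It\^o's formula, the drift of $\sqrt V$ is $\sqrt V\,[\rho/2-u/(2V)-|Z|^2/(8V^2)]$. For $\rho<c_1$, the process $\exp(c_1t/2)\sqrt{V(t)}$ is therefore a nonnegative supermartingale, and almost all its paths are bounded. We conclude with the bound $V\ge cN$ of Lemma~\ref{lem:local}.

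\smallskip
(c) Let $\bar z:=2m/\delta$. By \eqref{eq:slopes} and $q\le1$, the rate $0$ is strictly dominant in $G(N,p)$ when $p\ge\bar zN>0$. We first show that, for some $c>0$ and $N_0\in(0,K)$,
\begin{equation}\label{eq:positive}
H(N,p)\ge c\,(N+p)\qquad\text{for }0<N\le N_0\text{ and }p\ge0.
\end{equation}
Take $N_0$ so small that $g(N_0,0)\ge g(0)/2$. For $p\ge\bar zN$ we have $H=p\,g(N,0)$, which suffices.

For $p<\bar zN$, put $z=(1-N/K)\,p/N$. Fix a viable $m'>m$, let $\zeta$ be as in Proposition~\ref{prop:ladder}~(a), and choose $e$ with $P_{m'}(e)\le z/\zeta\le v(e)$. Then $P_m(e)\le z$. By \eqref{eq:slopes}, no engine gains by raising its rate from $e$ in $G(N,p)$. Lemma~\ref{lem:static}~(c) gives
\[
H(N,p)/N\;\ge\;T-\bar z\lambda(1)N/K,\qquad\text{where }T:=e\,q(e)+z\,g(e).
\]
From $z/\zeta\le v(e)$ we get $T\ge(1-\zeta)\,e\,q(e)$, which bounds $T$ away from zero if $e\ge e^*/2$. If $e<e^*/2$, then $T\ge z\,g(e^*/2)$, while $P_m(e)\le z$ with $a=1$ gives $T\ge q(1)-z\lambda(1)$. The larger of these two bounds is at least a positive constant. Reducing $N_0$ yields \eqref{eq:positive}.

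We then build a lower barrier. Let $x_0=\log N_0$ and $A=2/c$. Let $\psi(x)$ be a convex $C^2$ function that vanishes for $x\ge x_0$ and has slope $-A$ for $x\le x_0-1$. Put $\varphi=(\gamma/\rho)\exp(-\rho\psi)$. Then $\rho\varphi\le\gamma$, $\varphi_x=\rho\varphi|\psi'|$ and $\varphi_{xx}\ge-\rho\varphi\psi''$. Since $H(N,0)$ is linear in $N$, \eqref{eq:positive} also holds at $p=0$ for $N>N_0$. So for $\sigma^2\le c$,
\[
H(N,\varphi_x)+\tfrac12\sigma^2(\varphi_{xx}-\varphi_x)\;\ge\;cN+\tfrac c2\,\rho\varphi\,\bigl(|\psi'|-\psi''\bigr).
\]
For $x\le x_0-1$ the right side is at least $\rho\varphi$, by the choice of $A$. For $x\ge x_0-1$ we have $N\ge N_0/3$, so the same holds if $\gamma(1+\frac c2\sup\psi'')\le cN_0/3$. Fix such a $\gamma\le K$. Theorem~\ref{thm:markov} gives
\[
V^*(N)\;\ge\;\frac\gamma\rho\,\min\{1,N/N_0\}^{A\rho}.
\]

Finally, let $\rho<1/A$, so that $V^*(N)/N\to\infty$ as $N\to0$. We also have $V^*(N)\to0$, because $\mathbb{E}N(t)\le\min\{K,N(0)\exp(n(0)t)\}$. So $V^{*\prime}$ exceeds $\bar z+1$ at points arbitrarily close to $0$. Where $\bar z\le V^{*\prime}\le\bar z+1$, we have almost everywhere
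\[
\tfrac12\sigma^2N^2V^{*\prime\prime}\;\ge\;\rho V^*-H(N,NV^{*\prime})\;\ge\;\rho V^*-CN,
\]
which is positive for $N$ below some $N_1\le N_0$. Hence $V^{*\prime}$ cannot cross this band downward in $(0,N_1)$, and $V^{*\prime}\ge\bar z$ there. All engines thus play $0$ below $N_1$, where the drift of $\log N$ is at least $(g(0)-\sigma^2)/2$. For $\sigma^2<g(0)$, the process $\log N$ is a diffusion reflected above, whose drift is bounded and uniformly positive near $-\infty$. It is positive recurrent.
\end{proof}

The first term of $M$ is the bound beyond which myopic engines extract fully \cite[Proposition~3]{peyronnet}. Part (a) says that unlimited patience and unlimited memory together raise this bound by at most $L_g/\lambda(1)$.

When publishers do not opt out, the survival condition reads $(m-1)/m<e^*$. It states that one engine, by giving up extraction, could keep the corpus alive against all the others. This is a dynamic form of Olson's privileged group \cite{olson}. With opting out, joint restraint can bring the best publishers back, and $m^*$ can be larger (Appendix~\ref{sec:appendix}).

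\begin{remark}[scope of the theorem]
For $m^*<m\le M$, the payoff bound holds at every discount rate, but we prove extinction only for patient engines. The case $m=m^*$ is left undecided. We do not treat private randomization, and we do not claim Theorem~\ref{thm:equal} when $q$ or $n$ has a kink.
\end{remark}

\subsection{Unequal shares}

Let the engines now have shares $s_i>0$ that sum to $1$, so that $\Eb=\sum_is_ie_i$. Suppose that only the volume is observed, and write $Z_i=\sigma Nz_i$. We call an equilibrium \emph{monotone} if $z_i\ge0$ for all $i$: no engine benefits from a shock that shrinks the corpus. A similar restriction is used in contract theory to exclude incentives for sabotage \cite{innes}.

\begin{theorem}[concentration]\label{thm:shares}
Under Assumption~\ref{ass:basic} alone, when only the volume is observed:
\begin{itemize}
\item[(a)] If $\max_is_i<1/M$, then for all $\rho,\sigma>0$ full extraction is the only Markov equilibrium.
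\item[(b)] If the Herfindahl index $h=\sum_is_i^2$ is below $1/(4M^2)$, then for every $\sigma$ and all small enough $\rho$, in every monotone equilibrium, the volume tends to zero exponentially fast, almost surely.
\end{itemize}
\end{theorem}

\begin{proof}
The slope of \eqref{eq:local} in $e_i$ is at least $N[q(1)-s_i(L_q+L_gz_i^+)]$. So a best response satisfies
\begin{equation}\label{eq:restraint}
e_i<1\quad\Longrightarrow\quad q(1)\le s_i\,(L_q+L_gz_i^+).
\end{equation}

(a) By \eqref{eq:restraint}, there is $\eta>0$ such that the rate $1$ is the only best response when $z_i\le v(1)+\eta$. In particular full extraction is an equilibrium. Consider any Markov equilibrium. Each value is the resolvent of a one-dimensional reflected diffusion applied to a bounded function. It is therefore a $C^1$ function $V_i(N)$ with $V_i'(K)=0$, and $z_i=V_i'(N)$. Moreover $V_i\ge V^\circ$. Indeed, by It\^o's formula and \eqref{eq:ruin}, playing $1$ forever guarantees $V^\circ$, since $q\ge q(1)$, $g\ge-\lambda(1)$ and $V^{\circ\prime}\ge0$.

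Let $N_1$ be the infimum of the volumes above which all engines play $1$ almost everywhere. Since $V_i'(K)=0$, we have $N_1<K$. Suppose that $N_1>0$. On $[N_1,K]$, the difference $D=V_i-V^\circ$ satisfies, in the variable $x=\log N$,
\[
\tfrac12\sigma^2D_{xx}-\bigl(\lambda(1)+\tfrac12\sigma^2\bigr)D_x=\rho D\ge0,\qquad D_x(\log K)=0.
\]
An integrating factor gives $D_x\le0$. So $V_i'(N_1)\le v(1)$ for every $i$. By continuity all engines play $1$ slightly below $N_1$, a contradiction.

(b) Let $V=\sum_is_i^2V_i/h$ and $z=\sum_is_i^2z_i/h$, and let $u\le\langle Nq(\Eb)\rangle$ be the flow of $V$. Multiply \eqref{eq:restraint} by $s_i$ and sum over the engines with $e_i<1$. Since all $z_i$ are nonnegative,
\[
q(1)(1-\Eb)\le h\,(L_q+L_gz).
\]
Put $\hat z=2v(1)$, so that $L_q+L_g\hat z\le2Mq(1)$. Then
\[
q(\Eb)+\hat z\,g(N,\Eb)\;\le\;-q(1)+(L_q+L_g\hat z)(1-\Eb)\;\le\;-q(1)+2Mh\,(L_q+L_gz).
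\]
Since $4M^2h<1$, the right side is negative for $z\le\hat z+\eta$, with $\eta>0$ small. The left side is bounded, so $u+\hat zN\langle g\rangle\le LN|z-\hat z|$ always. Lemma~\ref{lem:comparison} applied to $V-\hat zN$ gives $V\le\hat zN$.

Comparing each rate with the rate $1$, and using $z_i\ge0$ again, gives $u\ge Nq(1)-CNz$. We also have $V\ge cN$. The supermartingale argument of Theorem~\ref{thm:critical}~(b) now applies to $V$.
\end{proof}

\section{A survival mechanism: auditing each engine}\label{sec:audit}

We return to equal shares. Theorem~\ref{thm:equal} relies on the signals being anonymous. Suppose instead that the signals are the volume and one public \emph{audit} per engine,
\[
dY^j=(e_j/\tau)\,dt+dB^j,\qquad j=1,\dots,m,
\]
where the noise level $\tau>0$ is arbitrary. No fine or payment is attached to the audits.

For a rate $\bar e$ with $g(\bar e)>\sigma^2/2$, the volume has a stationary law when $\Eb=\bar e$ at all times. Let $J(\bar e)$ be the mean of $N\bar e\,q(\bar e)$ under this law. It is the noisy counterpart of the average payoff of \cite{peyronnet}.

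\begin{theorem}[audits restore survival]\label{thm:audit}
Let $m>m^*$, and let $\bar e=k/m$, with $k\in\{1,\dots,m-1\}$, satisfy $g(\bar e)>\sigma^2/2$. Fix $\tau$, $N(0)$ and $\varepsilon>0$. For all small enough $\rho$, the audited game has an equilibrium in which $\limsup_{t\to\infty}N(t)>0$ almost surely and $\rho V_i(0)\ge(1-2\varepsilon)J(\bar e)$ for every $i$.
\end{theorem}

\begin{proof}
We define promised values by running \eqref{eq:promise} forward, with loadings that make the prescribed rates optimal. By Lemma~\ref{lem:local}, this gives an equilibrium if the promised values stay bounded. We may take $\varepsilon$ small. The constants $N_0,r,\eta,S$ below are chosen in this order, and $\rho$ is chosen last. Recall that $\bar z=2m/\delta$.

\smallskip
\emph{Step 1: a reference policy.} Let $\Psi(N)$ be the discounted value of the flow $N\Eb q(\Eb)$ under the policy $\Eb=0$ below $N_0$ and $\Eb=\bar e$ above. It is $C^1$ and piecewise $C^2$, with $\Psi'(K)=0$. We claim that for small $N_0$, as $\rho\to0$:
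\begin{itemize}
\item[(i)] $\rho\Psi$ tends pointwise to a constant $J'>(1-\varepsilon)J(\bar e)$, and $\Psi'$ stays bounded on $[N_0,K]$;
\item[(ii)] $\Psi'\ge2\bar z$ on $(0,N_0)$;
\item[(iii)] $V^*/\Psi\to0$ uniformly on $(0,K]$.
\end{itemize}
The ergodic theorem gives the limit $J'$. The stationary density of $x=\log N$ is proportional to $\exp\int_{\log K}^x(2g/\sigma^2-1)$, so $J'\to J(\bar e)$ as $N_0\to0$, by dominated convergence. The bound on $\Psi'$ follows from Gronwall's lemma applied to the linear equation of $\Psi$, since $\Psi'(K)=0$ and $\rho\Psi\le K$.

Below $N_0$, the drift of $\log N$ lies between a positive constant and $n(0)$. For $N<N'\le N_0$, the ratio $\Psi(N)/\Psi(N')$ is the Laplace transform of the passage time from $N$ to $N'$. With a constant drift $b$ it would equal $(N/N')^\alpha$, where $\alpha>0$ solves $\frac12\sigma^2\alpha^2+b\alpha=\rho$. By comparison, for small $\rho$,
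\[
\frac{\rho}{2n(0)}\;\le\;\frac{N\Psi'}{\Psi}\;\le\;1\qquad\text{on }(0,N_0).
\]
The upper bound gives $\Psi(N)/N\ge\Psi(N_0)/N_0$. The lower bound then gives $\Psi'\ge\rho\Psi(N_0)/(2n(0)N_0)$, which proves (ii) for small $N_0$. We also get $N/\Psi=O(\rho)$ uniformly on $(0,K]$, and (iii) follows from $V^*\le zN$ (Theorem~\ref{thm:critical}~(b)).

\smallskip
\emph{Step 2: cooperation.} Write the vector of promised values as $\Psi(N)W$, and put
\[
U=W-(1-\varepsilon)\one,\qquad\Delta=r^2-|U|^2,
\]
where $\one=(1,\dots,1)$ and $r\le\min\{\varepsilon,1/6\}$. Play starts at $U=0$. A cooperative phase lasts until $\one\cdot U=-r/2$, and is divided into stages. Bars on $W$, $U$, $\Delta$ denote their values at the start of the current stage. The stage ends when $|W-\bar W|=\bar\Delta$, so that $|\Delta-\bar\Delta|\le3r\bar\Delta\le\bar\Delta/2$ throughout. Let $\nu=\bar U/|\bar U|$ if $|\bar U|\ge3r/4$, and $\nu=\one/\sqrt m$ otherwise. In both cases $\one\cdot\nu\ge-2/3$, which keeps each $\nu_j$ away from $-1$.

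While $N<N_0$, all engines play $0$ and $Z_i=\sigma N\Psi'W_i\,\uu$. The rate $0$ is optimal by (ii), since $W_i\ge1/2$. The vector $W$ does not move.

While $N\ge N_0$, let $I$ index the $k$ largest coordinates of $\nu$. Engines in $I$ play $1$ and the others play $0$. The loadings of engine $i$ on the corpus and on audit $j$ are
\[
Z_i^0=\sigma N\Psi'\bar W_i,\qquad Z_i^j=\pm S\;\frac{1_{\{i=j\}}-\nu_i\nu_j}{1-\nu_j^2},
\]
with the sign $+$ if and only if $j\in I$. There is one exception. If $\nu_j>1-\eta$, we set $Z_i^j=0$ for all $i$, and engine $j$ plays the least maximizer of its static payoff. For small $\eta$ this concerns at most one engine, which belongs to $I$. Every other engine has $Z_j^j=\pm S$. By (i), its prescribed rate is dominant for $S$ large, independently of $\rho$. Each vector $Z^j=(Z_i^j)_i$, $j\ge1$, is bounded and orthogonal to $\nu$.

Within a stage the rates depend only on $N$. Written in terms of $dY$, equation \eqref{eq:promise} is linear with bounded coefficients, so its solution is a function of the public history.

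\smallskip
\emph{Step 3: $U$ stays in the ball.} While $N\ge N_0$, It\^o's formula gives
\[
dW=\frac1\Psi\Bigl(-y\,dt+\sum_{j\ge1}Z^j\,dB^j\Bigr)+O(\Delta)\,dt+O(\Delta)\,dB^0,
\]
where
\[
y_i=Ne_i\,q(\Eb)+\bar W_iN\Psi'\,\bigl(g(N,\Eb)-g(N,\bar e)\bigr)-\bar W_iN\bar e\,q(\bar e).
\]
We claim that $\nu\cdot y\ge c>0$, with $c$ independent of $\rho$. Outside the exception we have $\Eb=\bar e$ and, with $\one_I$ the indicator vector of $I$,
\[
\nu\cdot y=Nq(\bar e)\,\bigl[\nu\cdot(\one_I-\bar e\one)+\bar e\,\varepsilon\,\nu\cdot\one-\bar e\,\nu\cdot\bar U\bigr].
\]
The first term in the bracket is continuous in $\nu$, nonnegative, and zero only if $\nu$ is parallel to $\one$. It is thus bounded away from zero where $-2/3\le\one\cdot\nu\le0$. So for small $\varepsilon$ the first two terms have a positive sum on the whole compact set of unit vectors with $\one\cdot\nu\ge-2/3$. The claim follows for small $r$. In the exceptional case, engine $j$ could play $1$, and $\bar W_j\le1$, so $y_j\ge Nq(\bar e)(1-\bar e)$. By (i), $y$ is bounded independently of $\rho$ and $\eta$, and the claim follows for small $\eta$.

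In a stage with $|\bar U|\ge3r/4$ we have $\bar U\cdot Z^j=0$ and $|U-\bar U|\le2\Delta$. So while $N\ge N_0$, the volatility of $\Delta$ is $O(\Delta)$ and its drift is at least
\[
\frac{cr}{\Psi}-\frac{C}{\Psi^2}-O(\Delta),
\]
with $C$ independent of $\rho$. By (i), the first two terms have a positive sum for small $\rho$. In the other stages $\Delta\ge r^2/5$. In all cases $\log\Delta$ has bounded volatility and a drift bounded below. So on bounded time intervals $\Delta$ stays away from $0$, and $W$, which has bounded coefficients, is uniformly continuous. The stages therefore do not accumulate.

\smallskip
\emph{Step 4: punishment.} When $\one\cdot U$ reaches $-r/2$, at a time $t_0$, the engines switch to the Markov equilibrium of Theorem~\ref{thm:markov} and ignore the audits. The promised values become
\[
V^*(N(t))\,\one+\exp(\rho(t-t_0))\,D,\qquad D:=\Psi(N(t_0))\,W(t_0)-V^*(N(t_0))\,\one.
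\]
They solve \eqref{eq:promise} with the loadings of that equilibrium, so the rates are optimal. By (iii), the coordinates of $D$ are positive. Since $\Psi\le K/\rho$, the sum $\one\cdot U$ returns to $0$ in finite time, and cooperation then resumes. Until then the promised values are positive with mean at most $\Psi$, hence bounded.

During a punishment, $W-(V^*/\Psi)\one$ stays proportional to $D$, and the mean of $W$ goes from $1-\varepsilon-r/(2m)$ to $1-\varepsilon$. By (iii), the component of $U$ orthogonal to $\one$ is multiplied by $1+O(r)+o(1)$ as $\rho\to0$. Its initial norm is at most $r\sqrt{1-1/(4m)}$. For small $r$ and $\rho$, cooperation thus resumes with $|U|\le r(1-1/(16m))$, and Step~3 applies again. Each cooperative phase moves $\one\cdot U$ by $r/2$ with bounded coefficients, so phases do not accumulate either.

\smallskip
The promised values are bounded, so the profile is an equilibrium, with $V_i(0)=(1-\varepsilon)\Psi(N(0))$. The payoff bound follows from (i). Finally, suppose that the volume stays below $N_0$ after some time. No new punishment can then start, so eventually all engines play $0$ and $\log N$ has a uniformly positive drift. This event has probability zero.
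\end{proof}

Theorems~\ref{thm:critical} and~\ref{thm:audit} bear on the referral floor proposed in \cite{peyronnet}, by which an engine limits its own extraction. Under the hypotheses of Theorem~\ref{thm:critical}~(a), a floor that an engine can abandon unobserved is abandoned at once. Measuring each engine separately can make restraint self-enforcing. The patience this requires depends on $m$ and on the precision of the audits.

\section{Conclusion}\label{sec:conclusion}

A long horizon does not protect the crawlable commons once engines can adjust their rates and see only noisy aggregates. With equal shares and a smooth publisher response, no engine can be singled out, and collective threats do no better than Markov play. Survival then depends on a static test. Beyond a finite number of engines the test fails, and patient engines exhaust the corpus in every equilibrium.

Two remedies follow in the model: a market with fewer engines than the critical number, or a public measurement of what each engine returns to publishers. With unequal shares or a kinked response, describing all history-dependent equilibria remains open.

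\appendix
\section{Numerical instantiation}\label{sec:appendix}

We locate $m^*$ for the parameters in the appendix of \cite{peyronnet}. There, $q(e)=1/2$ and $g(e)=0.55-0.7e$ for $e\le0.7$. For $e\ge0.7$, with $x=e-0.4\in[0.3,0.6]$,
\[
q=\frac{0.15}{x},\qquad g=\frac{0.054\,(0.6-x)}{x^2}-0.09-0.1x.
\]
Hence $e^*\approx0.738$, $1/(1-e^*)\approx3.8$, $M=58/3$ and $v(1)=5/3$. The rate $1$ covers the interval $[0,5/3]$.

\paragraph{Eight engines are viable.} From $e=0.7$, an upward deviation produces an average $0.4+x$ with $0.3<x\le0.3375$. After cancelling the factor $x-0.3$,
\[
P_8(0.7)=\max_{0.3\le x\le0.3375}\ \frac{0.85\,x}{0.1x^2+0.18x+0.108}\approx1.593<\frac53.
\]
Since $v(0.7)=+\infty$, the rates $1$ and $0.7$ together cover all $z\ge0$.

\paragraph{Nine engines are not.} Letting $a\downarrow e$ gives $P_m(e)\ge(m\,q(e)+e\,q'(e))/|g'(e)|$, with right derivatives. For $m=9$ this bound equals $45/7$ when $e<0.7$, and
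\[
\frac{0.15\,x\,(8x-0.4)}{0.1x^3+0.054\,(1.2-x)}
\]
when $e\ge0.7$. The numerator is at least $0.09$, with equality only at $x=0.3$. The denominator is convex and at most $0.054$, with equality only at $x=0.6$. So $\inf_{e<1}P_9(e)>5/3$, and the ladder has a gap.

\medskip
Both inequalities persist for nearby real $m$, so $8<m^*<9$. In the stationary game of \cite{peyronnet}, any number of engines from $6$ to $17$ settles at the rate $0.7$ and keeps the corpus at one third of its capacity. In the dynamic game, eight patient engines can keep it alive when the noise is small, and nine patient engines exhaust it in every balanced equilibrium. We restrict to balanced equilibria here because this instance has a kink.

\end{document}
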